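# Faithful and Stable Node Masks: Extending Lipschitz Functions and Private Algorithms from Bounded-Degree Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Node-private graph algorithms are usually designed for graphs of bounded degree and then extended to all graphs. It has been unknown whether vector-valued Lipschitz functions always extend with constant stretch, and the general extension theorem for private algorithms gives no efficient algorithm. We address both problems with a node mask that is faithful and stable, two terms taken from the analysis of graph neural network explanations. Let $K\ge D$ and $s=(K+1)/(K+1-D)$. Every Lipschitz map from graphs of degree at most $K$ into a normed space agrees, on graphs of degree at most $D$, with a map on all graphs whose Lipschitz constant is at most $s$ times larger. Every algorithm that is $\varepsilon$-node-private at degree $K$ extends in the same sense, after one pass over the edges, to a $2s\varepsilon$-node-private algorithm. Conversely, when $s$ is large, some isomorphism-invariant maps into $\ell_1^p$ and $\ell_2^p$ require stretch $\Omega(p^{1/4})$. Thus constant stretch is impossible in the original setting $K=D$, and it is possible exactly when $s$ is bounded.

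## 1 INTRODUCTION

Node differential privacy requires that the output of an analysis depend little on any one node and its edges. Many statistics and learning procedures, including the training of graph neural networks (GNNs) (Daigavane et al., 2021), have low sensitivity only when degrees are bounded. Privacy, however, must hold for every input. The standard remedy is to keep the procedure on graphs of degree at most $D$ and extend it to all other graphs (Blocki et al., 2013; Kasiviswanathan et al., 2013). The factor by which an extension increases the Lipschitz constant is called its *stretch*.

Two questions about this remedy have remained open. The first concerns functions. Real-valued functions extend with stretch 1. For maps into $\ell_1^p$ and $\ell_2^p$, Raskhodnikova and Smith (2016) proved a lower bound that is an absolute constant greater than 1. The general upper bounds grow polynomially with $p$ or with the number of nodes. Does constant stretch always suffice?

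The second concerns algorithms. Borgs et al. (2018) proved that an algorithm that is $\varepsilon$-private on a set of inputs has a $2\varepsilon$-private extension to all inputs. They left open when such an extension can be efficient. Can it be efficient for every algorithm on bounded-degree graphs?

Our terminology comes from the work of Agarwal, Zitnik and Lakkaraju (2022) on GNN explanations. They treat an explanation as a mask and run the original model on the masked graph. They ask whether the mask is *faithful* to the model, whether it is *stable* when the edges at one node are rewired, and whether it *preserves* a property of the model, in their case fairness. Their faithfulness bound multiplies a Lipschitz constant of the model by a term that depends on the mask. Our extensions have a similar separation of model and mask. A faithful mask gives an extension, and its stability bounds the stretch for every model at once.

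**Present work.** We let the given function or algorithm be well behaved up to degree $K\ge D$, and we require the extension to reproduce it exactly up to degree $D$. Put
$$s=\frac{K+1}{K+1-D}.$$
Thus $s=D+1$ when $K=D$, and $s=2$ when $K=2D-1$. We prove three results.

1. Every Lipschitz map into a normed space extends with stretch $s$, whatever the dimension and the number of nodes. When $K=D$, the target may be any metric space (Theorem 3).
2. Every $\varepsilon$-node-private algorithm extends with privacy parameter $s\min(2\varepsilon,\ \varepsilon+\varepsilon^2/4)$. The extension makes one pass over the sorted edges and one call to the algorithm (Theorem 4).
3. For large $s$, maps into $\ell_1^p$ and $\ell_2^p$ can require stretch $\Omega(p^{1/4})$, however the extension is constructed (Theorem 5).

The third result answers the first question negatively. The second answers the other question positively, provided the given algorithm is private up to a constant factor beyond degree $D$.

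## 2 RELATED WORK

This work connects the reliability of explanations with Lipschitz extension and node privacy.

**Reliability of masks.** Definitions 1–3 parallel the three criteria of Agarwal et al. (2022), with privacy in place of fairness. That paper does not consider extension or privacy, and we do not rely on its theorems. Varma and Yoshida (2021) study the stability of graph algorithms under edge deletions.

**Lipschitz extensions on graphs.** Efficient extensions are known for particular statistics, including subgraph counts (Kasiviswanathan et al., 2013) and degree distributions (Raskhodnikova and Smith, 2016; Day et al., 2016). For *edge* distance, Blocki et al. (2013) give a projection onto bounded-degree graphs with stretch 3. For node distance, they allow the degree to double and bound the smooth sensitivity of a projection, a bound that depends on the input. General extension theorems give stretch $\sqrt p$ for a $p$-dimensional target, or bounds that grow with the size of the graph (Lee and Naor, 2005). We know of no earlier superconstant lower bound on the stretch.

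**Extending private algorithms.** Sealfon and Ullman (2019) replace the extension of Borgs et al. by an efficient algorithm for one problem, density estimation in random graphs. The generic reduction of Kasiviswanathan et al. (2013) relies on the smooth sensitivity of truncation. Jain et al. (2024) privately test whether a projection is safe to use. This requires $\delta>0$ and a degree margin that grows with $\log(1/\delta)/\varepsilon$. Theorem 4 needs no test, preserves pure privacy, and leaves the output distribution unchanged on graphs of degree at most $D$.

**Borrowed techniques.** The greedy edge selection below, and the stability of its degree sequence, are due to Day et al. (2016). We use those degrees to delete nodes at random, which makes the resulting graph stable in node distance. The calculation in Theorem 4 is related to privacy amplification by sampling (Li et al., 2012). The last step of the lower bound follows the classical linearization method for non-extension (Johnson and Lindenstrauss, 1984) and estimates of projection constants (Grünbaum, 1960). The new step there is the reduction to bounded-degree graphs, Lemma 1.

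## 3 THEORETICAL ANALYSIS OF NODE MASKS

We define one mask and establish its faithfulness, stability and privacy preservation.

**Notation: Graphs.** Let $\mathcal G$ be the set of finite simple graphs with nodes labelled by positive integers. Let $\mathcal G^D$ consist of those with maximum degree at most $D$. Two graphs are *neighbors* if one is obtained from the other by deleting a node and its edges. The resulting path metric is the node distance $d$.

The nodes that a path never touches form a common induced subgraph of its ends. Hence some shortest path performs all deletions before all insertions. In particular, a Lipschitz condition on $\mathcal G^K$ need only be checked on neighbors.

Throughout, $0\le D\le K$ are integers, $k=K+1-D$, and $s=(K+1)/k$. In this section, nodes and edges may also carry features. If the node set is fixed and neighbors differ by rewiring one node, we replace deleted nodes by isolated ones. A rewiring is one deletion and one insertion, so Theorems 3 and 4 then hold with $2s$ in place of $s$.

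**Notation: Masks.** A *mask* assigns to each graph $G=(V,E)$ a vector $m(G)\in[0,1]^V$, extended by zero outside $V$. For $\pi\in[0,1]^V$, let $G[\pi]$ be the random induced subgraph that keeps each node $v$ independently with probability $\pi_v$.

Fix any total order on pairs of labels. Scan the edges of $G$ in this order. Accept an edge if each endpoint has fewer than $K+1$ accepted edges so far. Let $\ell_v(G)$ be the final number of accepted edges at $v$. The *greedy mask* is
$$m_v(G)=\min\left\{1,\ \frac{K+1-\ell_v(G)}{k}\right\},\qquad v\in V. \tag{1}$$

### 3.1 Theoretical Guarantees on Faithfulness

The mask should leave the intended inputs unchanged and send every input into the domain of the model.

**Definition 1 (Faithfulness).** *A mask is faithful if $m(G)=\mathbf 1_V$ for every $G\in\mathcal G^D$, and if for every $G\in\mathcal G$ the support of $m(G)$ induces a graph in $\mathcal G^K$.*

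**Theorem 1.** *The greedy mask is faithful.*

*Proof Sketch.* Every rejected edge has an endpoint whose mask value is zero. The support therefore spans only accepted edges. See Appendix A.1.

### 3.2 Theoretical Guarantees on Stability

A new node can change the degree of every other node. A stable mask must nevertheless change little in total.

**Definition 2 (Stability).** *A mask is $C$-stable if $\|m(G)-m(G')\|_1\le C\,d(G,G')$ for all $G,G'\in\mathcal G$.*

**Theorem 2.** *The greedy mask is $s$-stable. If deleting $t$ nodes puts $G$ in $\mathcal G^D$, then $\|\mathbf 1_V-m(G)\|_1\le(s+1)t$.*

*Proof Sketch.* Inserting $u$ changes the other values $\ell_v$ by at most $\ell_u$ in total, which costs $\ell_u/k$. The new coordinate costs at most $(K+1-\ell_u)/k$. These sum to $s$. See Appendix A.2.

**Theorem 3 (Lipschitz extension).** *Let $Z$ be a normed space and let $f:\mathcal G^K\to Z$ be $\gamma$-Lipschitz. Then*
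$$\hat f(G)=\mathbb E\, f\big(G[m(G)]\big)$$
*equals $f$ on $\mathcal G^D$ and is $s\gamma$-Lipschitz on $\mathcal G$. If $K=D$, then $G\mapsto G[m(G)]$ is a deterministic $(D+1)$-Lipschitz retraction onto $\mathcal G^D$, and the conclusion holds for every metric target.*

*Proof Sketch.* Use the same random thresholds to sample both masked graphs. Their expected distance is at most the $\ell_1$ distance between the masks. See Appendix A.2.

### 3.3 Theoretical Guarantees on Privacy Preservation

An algorithm $A$ is $(\varepsilon,\delta)$-*node-private on* $\mathcal H\subseteq\mathcal G$ if
$$\Pr[A(G)\in O]\le e^\varepsilon\Pr[A(G')\in O]+\delta$$
for all neighbors $G,G'\in\mathcal H$ and all events $O$. The case $\delta=0$ is called pure privacy.

**Definition 3 (Privacy Preservation).** *An algorithm $\hat A$ is an $(\varepsilon',\delta')$-private extension of $A$ if it is $(\varepsilon',\delta')$-node-private on $\mathcal G$ and has the same output distribution as $A$ on every graph in $\mathcal G^D$.*

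For $\varepsilon>0$, put $\eta=e^\varepsilon-1$ and
$$\Omega(x)=\int_0^x\frac{\eta\,dt}{1+\eta\min(t,1-t)},\qquad \hat\varepsilon=\Omega(1)=2\log\frac{1+e^\varepsilon}{2}.$$
Since $\hat\varepsilon=\varepsilon+2\log\cosh(\varepsilon/2)$, we have $\hat\varepsilon\le\min(2\varepsilon,\ \varepsilon+\varepsilon^2/4)$.

**Theorem 4 (Private extension).** *Let $A$ be $(\varepsilon,\delta)$-node-private on $\mathcal G^K$, and set $\pi_v(G)=\Omega^{-1}(\hat\varepsilon\,m_v(G))$. Then $\hat A(G)=A(G[\pi(G)])$ is an $(\varepsilon',\delta')$-private extension of $A$, where*
$$\varepsilon'=s\hat\varepsilon,\qquad \delta'=\delta\,\frac{e^{\varepsilon'}-1}{e^\varepsilon-1}.$$

*Proof Sketch.* The probability of an output event is affine in each $\pi_v$. Privacy of $A$ bounds its logarithmic derivative by $\Omega'(\pi_v)$. Its logarithm is therefore Lipschitz in the mask, and Theorem 2 applies. See Appendix A.3.

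For example, let $A$ be any pure $\varepsilon_0$-*edge*-private algorithm on a fixed node set, with absent nodes treated as isolated. By group privacy, it is $K\varepsilon_0$-node-private at degree $K$. Taking $D\ge1$ and $K=2D-1$ gives a pure $8D\varepsilon_0$-node-private algorithm on all graphs. It has exactly the accuracy of $A$ on $\mathcal G^D$.

## 4 THEORETICAL LIMITS OF LIPSCHITZ EXTENSION

We now show that a gap between $K$ and $D$ is necessary for constant stretch. The hard functions are isomorphism-invariant. Their extensions need not be invariant, efficient, or given by a mask.

**Definition 4 (Optimal Stretch).** *For a normed space $Z\neq\{0\}$, let $\operatorname{Str}_Z(D,K)$ be the infimum of all $C$ such that every isomorphism-invariant 1-Lipschitz map $\mathcal G^K\to Z$ agrees on $\mathcal G^D$ with a $C$-Lipschitz map $\mathcal G\to Z$.*

The function that counts nodes shows that $\operatorname{Str}_Z(D,K)\ge1$.

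**Theorem 5.** *There are absolute constants $c,c'>0$ with the following property. For every $p\ge2$ and $Z\in\{\ell_1^p,\ell_2^p\}$, there is a number $s_0$ such that*
$$\operatorname{Str}_Z(D,K)\ge c\,p^{1/4}\qquad\text{whenever } s\ge s_0.$$
*For $Z=\ell_2^p$, one can take $s_0=2^{c'p\log p}$. In particular, the bound holds for $K=D$ and all sufficiently large $D$.*

*Proof Sketch.* Classical examples of non-extendable maps live on thin subsets of a normed space. They cannot be used directly, because our function must already be Lipschitz on all of $\mathcal G^K$, which is closed under deleting nodes.

We encode each point by a graph that slightly violates the degree bound. A small repair exists, but every repair of moderate size must delete nodes that name a nearby point of the classical example. The hard function averages the values of the points named by these deletions. An extension must also assign values to the unrepaired graphs, where no point is named. Those values give a Lipschitz approximation of the classical example, which forces a large stretch. See Appendix B.

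**Corollary 1.** *There is an absolute constant $c>0$ such that, for $s\ge16$,*
$$c\left(\frac{\log s}{\log\log s}\right)^{1/4}\le\ \sup_p\operatorname{Str}_{\ell_2^p}(D,K)\ \le\ \sup_Z\operatorname{Str}_Z(D,K)\ \le\ s.$$
*A family of pairs $(D,K)$ admits a uniform, dimension-independent bound on the stretch if and only if $s$ is bounded on that family. This holds for Euclidean targets, for $\ell_1$ targets, and for general normed targets.*

*Proof.* The upper bound is Theorem 3. For the lower bound, apply Theorem 5 with the largest $p\ge2$ satisfying $2^{c'p\log p}\le s$. If there is none, use $\operatorname{Str}\ge1$. The statement for $\ell_1$ follows from Theorem 5 because $p$ is arbitrary. ∎

## 5 CONCLUSIONS

One faithful and stable node mask extends every Lipschitz function and every private algorithm from bounded-degree graphs. The loss is constant when $K-D$ is at least a constant fraction of $D$. For Lipschitz functions this condition is also necessary. When $K=D$, the worst-case stretch grows polynomially with the output dimension.

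We have not determined the exact rates. The worst-case exponent of $p$ lies between $1/4$ and $1/2$, and the dependence on $s$ lies between the bounds of Corollary 1.

# Supplementary Materials

## A Proofs for Theorems in Section 3

### A.1 Analyzing Faithfulness

**Proof of Theorem 1.** If $G\in\mathcal G^D$, then $\ell_v\le D$ for every $v$, so (1) gives $m_v=1$.

For general $G$, the support of the mask is $\{v:\ell_v\le K\}$. An edge is rejected only if an endpoint already has $K+1$ accepted edges. Every edge within the support was therefore accepted. Each node $v$ of the support has induced degree at most $\ell_v\le K$. ∎

### A.2 Analyzing Stability

**Proof of Theorem 2.** Run the scans on $G$ and $G-u$ together. Let $\Delta$ be the sum, over $v\ne u$, of the absolute differences between the two current counts at $v$. Initially $\Delta=0$. There are three cases for a scanned edge.

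- An edge at $u$ increases $\Delta$ by at most one, and only if it is accepted.
- Any other edge that is accepted by both scans or by neither leaves $\Delta$ unchanged.
- Suppose an edge not at $u$ is accepted by exactly one scan. Some endpoint has count $K+1$ in the rejecting scan and a smaller count in the accepting scan. Its contribution decreases by one. The other endpoint's contribution increases by at most one.

At the end, $\Delta\le\ell_u(G)$. The function of $\ell_v$ in (1) is $(1/k)$-Lipschitz, so
$$\|m(G)-m(G-u)\|_1\le\frac{K+1-\ell_u(G)}{k}+\frac{\ell_u(G)}{k}=s.$$
Summing along a path proves stability.

If $G-U\in\mathcal G^D$ and $|U|=t$, then $m(G-U)=\mathbf 1_{V\setminus U}$. The triangle inequality gives $\|\mathbf 1_V-m(G)\|_1\le t+st$. ∎

**Proof of Theorem 3.** By Theorem 1, $\hat f$ is well defined and equals $f$ on $\mathcal G^D$. Let $G'=G-u$. Draw independent uniform variables $U_v\in(0,1)$, and set
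$$S=\{v:U_v<m_v(G)\},\qquad S'=\{v:U_v<m_v(G')\}.$$
The two sampled graphs are the subgraphs of $G$ induced by $S$ and $S'$. Both lie in $\mathcal G^K$, and their distance is at most $|S\triangle S'|$. Hence
$$\|\hat f(G)-\hat f(G')\|\le\gamma\,\mathbb E|S\triangle S'|=\gamma\|m(G)-m(G')\|_1\le s\gamma.$$
If $K=D$, then $k=1$ and the mask takes values in $\{0,1\}$. The sets are then deterministic, and $|S\triangle S'|\le D+1$. ∎

### A.3 Analyzing Privacy Preservation

**Proof of Theorem 4.** The vectors $\pi(G)$ and $m(G)$ have the same support and the same coordinates equal to one. By Theorem 1, $\hat A$ is well defined and agrees with $A$ on $\mathcal G^D$.

We may assume $\delta>0$, since the pure case follows by letting $\delta\to0$. Fix neighbors $G$ and $G'=G-u$ and an event $O$. Call a node set *admissible* if it induces a subgraph of $G$ in $\mathcal G^K$. For $\pi$ with admissible support, define
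$$\Phi(\pi)=\Pr[A(G[\pi])\in O]+\delta/\eta>0.$$

Suppose $\operatorname{supp}\pi\cup\{v\}$ is admissible. Write $\Phi=(1-\pi_v)\Phi_0+\pi_v\Phi_1$, where $\Phi_b$ is the value with $\pi_v$ set to $b$. Condition on the other sampled nodes and apply the privacy of $A$. Since $\delta+\delta/\eta=e^\varepsilon\delta/\eta$, we obtain
$$e^{-\varepsilon}\le\Phi_1/\Phi_0\le e^\varepsilon.$$
If $\rho=\Phi_1/\Phi_0\ge1$, then
$$0\le\frac{\partial\log\Phi}{\partial\pi_v}=\frac{\rho-1}{1+\pi_v(\rho-1)}\le\frac{\eta}{1+\eta\pi_v}.$$
If $\rho<1$, exchange the roles of $\Phi_0$ and $\Phi_1$, and of $\pi_v$ and $1-\pi_v$. In both cases,
$$\left|\frac{\partial\log\Phi}{\partial\pi_v}\right|\le\Omega'(\pi_v). \tag{2}$$

Starting from $\pi(G')$, decrease one coordinate at a time to reach the coordinatewise minimum of $\pi(G')$ and $\pi(G)$. Then increase one coordinate at a time to reach $\pi(G)$. The first part stays within $\operatorname{supp}\pi(G')$ and the second within $\operatorname{supp}\pi(G)$. Both sets are admissible, so (2) applies throughout. Integrating gives
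$$|\log\Phi(\pi(G))-\log\Phi(\pi(G'))|\le\sum_v|\Omega(\pi_v(G))-\Omega(\pi_v(G'))|=\hat\varepsilon\,\|m(G)-m(G')\|_1\le s\hat\varepsilon.$$
Finally, $G[\pi(G')]=G'[\pi(G')]$ in distribution, because $\pi_u(G')=0$. Exponentiating and subtracting $\delta/\eta$ gives the privacy inequality in both directions. ∎

## B Proofs for Theorems in Section 4

We write $|\cdot|$ for the $\ell_1$ norm of an integer vector. Besides the Arzelà–Ascoli theorem, we use two standard inequalities.

- **Khintchine.** For uniform $\xi\in\{\pm1\}^p$, we have $\tfrac12\|a\|_2\le\mathbb E|\langle a,\xi\rangle|\le\|a\|_2$.
- **Poincaré.** For a smooth real function $u$ and the uniform measure on a cube of side $b$, we have $\operatorname{Var}u\le b^2\,\mathbb E\|\nabla u\|_2^2$.

### B.1 Encoding an Approximation Problem in Graphs

**Lemma 1.** *There is an absolute constant $c_0$ with the following property. Let $X\subseteq\{0,1\}^q$ be nonempty, and let $q,M\ge1$ and $J\ge8$ be integers. Suppose $\varphi:X\to Z$ satisfies*
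$$\|\varphi(x)\|\le J,\qquad \|\varphi(x)-\varphi(x')\|\le4\quad\text{whenever }|x-x'|\le3M.$$
*If $s\ge(q|X|MJ)^{c_0}$ and $C>\operatorname{Str}_Z(D,K)$, then there is a $(160CJ/M)$-Lipschitz map $g:\{0,1\}^q\to Z$ with $\|g-\varphi\|\le80C$ on $X$.*

*Proof.* Put
$$h=4k,\qquad r=hM,\qquad R=Jr/4.$$
These are integers, with $k\le r/4$ and $h\le r\le R/2$.

**Step 1: The pattern.** We use the following node types:

- a *bit* type $(i,b,j)$ for each $i\in[q]$, $b\in\{0,1\}$ and $j\in[J]$;
- a *name* type $\lambda_x$ for each $x\in X$;
- a *check* type $c_{x,j}$ for each $x\in X$ and $j\in[J]$;
- one *tag* type and one *padding* type for each check.

Join $c_{x,j}$ to the bit types $(i,x_i,j)$ for all $i$, to the names $\lambda_{x'}$ with $|x-x'|<M$, and to its own tag and padding. Join each bit, name and tag type to itself. There are no other joins. Let $T=2qJ+|X|+3|X|J$ be the number of types.

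For any two distinct types, some type is joined to exactly one of them. If one is a check, use its padding. Otherwise, if one is joined to itself, use that type. For two paddings, use the check of either one.

For a nonnegative integer vector $n$, let $G(n)$ have $n_\tau$ nodes of type $\tau$. Two distinct nodes are adjacent exactly when their types are joined. Label the nodes consistently, so that $d(G(n),G(n'))\le|n-n'|$.

**Step 2: The class sizes.** Put $B=\lfloor D/(20T^4)\rfloor$. We have $D=(s-1)k$ and $R=JMk$. A sufficiently large $c_0$ therefore ensures
$$B\ge10^4\,T^5R. \tag{3}$$

We choose a base size $b_\tau$ for each type. For $y\in\{0,1\}^q$, let $n^y$ be the vector of base sizes with $h$ added at every bit type $(i,y_i,j)$. Then
$$|n^y-n^{y'}|=2Jh\,|y-y'|. \tag{4}$$

Number the bit, name and check types by distinct integers in $[T]$. Give the type numbered $l$ base size $lB$. Give the tag of the check numbered $l$ base size $3lT^2B$. Choose the padding of $c_{x,j}$ so that nodes of type $c_{x,j}$ have degree exactly $D+r$ in $G(n^x)$.

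The non-padding classes of any $G(n^y)$ contain at most $5T^4B\le D/4$ nodes in total. Hence each padding size lies in $[3D/4,\,D+r]$, and each non-check node has degree at most $D/4$.

All base sizes are at least $B$ and differ pairwise by at least $B$. For two paddings, this holds because their tag sizes differ by at least $3T^2B$, while the bit and name base sizes contribute between $0$ and $T^2B$ to a check's degree.

Let $H_x$ be $G(n^x)$ with $r$ nodes of type $\lambda_x$ deleted. In $H_x$, nodes of type $c_{x',j}$ have degree
$$D+r-h|x-x'|-r\,\mathbf 1\{|x-x'|<M\}\le D.$$
Thus $H_x\in\mathcal G^D$.

**Step 3: A function on count vectors.** Let $\mathcal N=\{n:G(n)\in\mathcal G^K\}$. This set is closed under decreasing coordinates. Define
$$d_x(n)=|n-n^x|,\qquad t(n)=\min_{x\in X}d_x(n).$$
Say that $x$ *owns* $\lambda_x$ and the tags and paddings of all checks $c_{x,j}$. Let $\sigma_x(n)$ be the sum of $(b_\tau-n_\tau)_+$ over the types owned by $x$. Each type has at most one owner, and no bit type is owned. Hence $\sum_x\sigma_x(n)\le t(n)$.

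Let $\chi$ equal $1$ on $[0,9R]$, equal $0$ on $[10R,\infty)$, and be linear in between. Set $w_x(n)=\sigma_x(n)\chi(d_x(n))$. We claim that
$$\sum_xw_x(n)\ge r/2\qquad\text{if } n\in\mathcal N\text{ and }t(n)\le R. \tag{5}$$

To see this, choose $x$ with $d_x(n)\le R$. For some $j$, the bit types with last index $j$ contribute at most $R/J=r/4$ to $d_x(n)$. The class $c_{x,j}$ is nonempty because $B>R$. Its degree is at most $K$, compared with $D+r$ in $G(n^x)$. The classes joined to it therefore have total deficit at least $r-k\ge3r/4$.

At most $r/4$ of this deficit comes from bits. The rest comes from types owned by points $x'$ with $|x-x'|<M$, which include $x$ itself. By (4), these points satisfy $d_{x'}(n)\le R+2Jr=9R$. This proves (5).

Let $\psi$ equal $1$ on $[0,R/2]$, equal $0$ on $[R,\infty)$, and be linear in between. For $n\in\mathcal N$ with $t(n)\le R$, put
$$\bar\varphi(n)=\frac{\sum_xw_x(n)\varphi(x)}{\sum_xw_x(n)},\qquad f_0(n)=r\,\psi(t(n))\,\bar\varphi(n).$$
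Put $f_0=0$ on the rest of $\mathcal N$. Then $\|f_0\|\le rJ$. At the count vector of $H_x$, only $w_x$ is positive and $t\le r\le R/2$. So $f_0=r\varphi(x)$ there.

We show that $f_0$ is 24-Lipschitz. Paths through coordinatewise minima stay in $\mathcal N$, so it suffices to consider $|n-n'|=1$. If either vector has $t>R$, both have $t\ge R$ and both values vanish. Otherwise,
$$\sum_x|w_x(n)-w_x(n')|\le1+\frac1R\sum_x\sigma_x(n)\le2.$$
Any $x$ with positive weight at $n$ or $n'$ has $d_x(n)\le10R$. By (4), two such points have Hamming distance at most $20R/(2Jh)=2.5M$. Their $\varphi$-values therefore differ by at most 4. Now
$$\bar\varphi(n')-\bar\varphi(n)=\frac{\sum_x\big(w_x(n')-w_x(n)\big)\big(\varphi(x)-\bar\varphi(n)\big)}{\sum_xw_x(n')}.$$
By (5), this has norm at most $16/r$. Hence $\|f_0(n)-f_0(n')\|\le16+rJ\cdot2/R=24$.

**Step 4: An invariant function on graphs.** Let $t^*(G)$ be the distance from $G$ to the graphs isomorphic to some $G(n^x)$ with $x\in X$. When $t^*(G)\le R$, we extract from $G$ a random count vector whose distribution does not depend on the node labels.

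Let $\kappa$ equal $1$ on $[0,B/4]$, equal $0$ on $[B/2,\infty)$, and be linear in between. Writing $N_G(v)$ for the neighborhood of $v$, define
$$\omega_G(v)=\sum_{w\in V(G)}\kappa\big(|N_G(v)\triangle N_G(w)|\big).$$
Draw $U$ uniformly from $[B/4,B/2)$. Assign type $\tau$ to $v$ if $|\omega_G(v)-b_\tau|\le U$. At most one type qualifies. Discard the nodes that receive no type.

On the typed nodes, form the *conflict graph*: its edges are the pairs whose adjacency in $G$ disagrees with the pattern. Apply the greedy mask with both degree parameters equal to zero to this graph, using a uniformly random order on node pairs. By Theorem 1, the surviving nodes have no conflicts. They induce a copy of $G(n)$ for a random vector $n=n(G)$. If $G\in\mathcal G^K$, then $n(G)\in\mathcal N$.

Suppose $t^*(G)\le R$. After setting aside at most $R$ *stray* nodes, $G$ is a copy of some $G(n^x)$ with at most $R$ nodes deleted. Call the nodes of this copy *regular*. Their class sizes are within $R+h\le2R$ of the base sizes.

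The neighborhoods of two regular nodes in the same class differ in at most $R+2\le B/4$ places. For different classes, Step 1 shows that they differ in at least $B-2R-2\ge B/2$ places. Thus a regular node of class $\tau$ satisfies
$$|\omega_G(v)-b_\tau|\le3R. \tag{6}$$

The graph $G$ has at most $2TD$ nodes, and $D\le40T^4B$. Deleting a node $u$ therefore changes each remaining value $\omega_G(v)$ by at most
$$1+8TD/B\le Q:=400T^5.$$
Use the same $U$ for $G$ and $G-u$. By (3) and (6), regular nodes receive their true types in both graphs.

A stray node changes its assignment only if $U$ lies between its old and new distances to a base size. Only the base sizes nearest to its old and new values of $\omega$ can matter. This has probability at most $2Q/(B/4)$. The expected number of changed assignments is therefore at most $8QR/B\le1$.

Regard a node of a conflict graph as a pair consisting of a node and its type. A changed assignment then costs at most one deletion and one insertion. Use the same random order for both graphs. The mask with both degree parameters zero is 1-stable by Theorem 2. Under this coupling,
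$$\mathbb E|n(G)-n(G-u)|\le1+2=3.$$

For $G\in\mathcal G^K$, define
$$f(G)=\psi(t^*(G))\,\mathbb E f_0(n(G)),$$
with $f(G)=0$ if $t^*(G)>R$. This function is isomorphism-invariant. If either of two neighbors has $t^*>R$, both values vanish. Otherwise their values differ by at most $24\cdot3+rJ\cdot2/R=80$. So $f$ is 80-Lipschitz on $\mathcal G^K$.

In $H_x$, all nodes can be taken to be regular, so there are no conflicts. Also $t^*(H_x)\le r\le R/2$. Hence $f(H_x)=r\varphi(x)$.

**Step 5: Applying an extension.** Since $C>\operatorname{Str}_Z(D,K)$, some $80C$-Lipschitz map $\hat f$ on $\mathcal G$ agrees with $f$ on $\mathcal G^D$. Put
$$g(y)=\hat f(G(n^y))/r.$$
Because $d(G(n^x),H_x)\le r$, we have $\|g(x)-\varphi(x)\|\le80C$. By (4), the Lipschitz constant of $g$ is at most $80C\cdot2Jh/r=160CJ/M$. ∎

**Lemma 2.** *There is an absolute constant $c_1$ with the following property. Let $\Lambda\ge1$ and $J\ge8$ be integers, and let $Y\subseteq[-\Lambda,\Lambda]^N$ be finite and nonempty. Let $\varphi:Y\to Z$ be 1-Lipschitz for the $\ell_1$ norm, with $\|\varphi\|\le J$. If $s\ge(N\Lambda|Y|J)^{c_1}$ and $C>\operatorname{Str}_Z(D,K)$, then there is a $160CJ$-Lipschitz map $g:\ell_1^N\to Z$ with $\|g-\varphi\|\le161C$ on $Y$.*

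*Proof.* Put $M=NJ$. Round each point of $Y$ to the grid of spacing $1/M$ in the box. This moves it by at most $1/(2J)$ in $\ell_1$.

Encode each grid coordinate in unary, using $q=2\Lambda MN$ bits in total. Hamming distance between codes is $M$ times $\ell_1$ distance. Let $X$ consist of the codes of the rounded points, and give each code the $\varphi$-value of one of its preimages. Codes at distance at most $3M$ have preimages at distance at most 4. So Lemma 1 applies when $c_1$ is large enough.

We obtain a $160CJ$-Lipschitz map on the grid. Extend it to the box by multilinear interpolation, and then to $\mathbb R^N$ by clipping coordinates. Both operations preserve the Lipschitz constant for the $\ell_1$ norm. At a point of $Y$, rounding contributes error at most $80C$, Lemma 1 at most $80C$, and the choice of preimage at most $1\le C$. ∎

### B.2 Analyzing Euclidean Targets

**Proof of Theorem 5 for $Z=\ell_2^p$.** Let $J=8\lceil p^{1/4}\rceil$, so that $J^2\le256\sqrt p$. Let $N=2^p$, and define $\iota:\mathbb R^p\to\ell_1^N$ by
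$$\iota a=2^{-p}\big(\langle a,\xi\rangle\big)_{\xi\in\{\pm1\}^p}.$$
Khintchine's inequality gives $\tfrac12\|a\|_2\le\|\iota a\|_1\le\|a\|_2$.

Let $\mathcal Q=[-J/\sqrt p,\,J/\sqrt p]^p$. The grid of spacing $1/(J\sqrt p)$ in $\mathcal Q$ has $(2J^2+1)^p$ points. Every point of $\mathcal Q$ is within Euclidean distance $1/(2J)$ of this grid. Let $Y$ be the image of the grid under $\iota$, and put $\varphi(\iota a)=a/2$.

For $s\ge2^{c'p\log p}$ with a suitable $c'$, Lemma 2 applies with $\Lambda=J$ and any $C>\operatorname{Str}_Z(D,K)$. It gives an $L$-Lipschitz map $g$, where $L=160CJ$. Convolve $g$ with a smooth probability kernel of small support. This makes it smooth, preserves $L$, and changes its values by at most 1. Then $F=g\circ\iota$ satisfies
$$\|F(a)-a/2\|_2\le250C\qquad(a\in\mathcal Q). \tag{7}$$

At any point, the columns $v_\xi$ of the derivative of $g$ have Euclidean norm at most $L$. Moreover,
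$$\partial_iF=2^{-p}\sum_\xi\xi_iv_\xi.$$
The functions $\xi\mapsto\xi_i$ are orthonormal, so Bessel's inequality gives $\sum_i\|\partial_iF\|_2^2\le L^2$. For $a$ uniform in $\mathcal Q$, the Poincaré inequality applied to each coordinate yields
$$\big(\mathbb E\|F(a)-\mathbb EF\|_2^2\big)^{1/2}\le2JL/\sqrt p.$$

The corresponding quantity for $a/2$ equals $J/(2\sqrt3)$. By (7) and the triangle inequality,
$$\frac{J}{2\sqrt3}\le250C+\frac{320CJ^2}{\sqrt p}=O(C).$$
Thus $C\ge c\,p^{1/4}$ for an absolute constant $c>0$. Let $C$ decrease to $\operatorname{Str}_Z(D,K)$. ∎

### B.3 Analyzing $\ell_1$ Targets

**Proof of Theorem 5 for $Z=\ell_1^p$.** Fix $C$, and suppose there are pairs $(D,K)$ with arbitrarily large $s$ and $\operatorname{Str}_Z(D,K)<C$. It suffices to prove $C\ge c\,p^{1/4}$. Again put $J=8\lceil p^{1/4}\rceil$ and $L=160CJ$.

Let $W=\ell_\infty(\{\pm1\}^p)$. The map $\iota a=(\langle a,\xi\rangle)_\xi$ embeds $\ell_1^p$ isometrically in $W$. Let $P:\ell_1^N\to W$ send the basis vectors to the $N=2^{2^p}$ vertices of the unit ball of $W$. Then $P$ maps the unit ball of $\ell_1^N$ onto that of $W$.

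Put $b=J/p$, and let $\operatorname{clip}(a)$ clip each coordinate of $a$ to $[-b,b]$. On the subspace $Y=P^{-1}(\iota\mathbb R^p)$, define
$$\varphi(y)=\operatorname{clip}(a)\qquad\text{when } Py=\iota a.$$
This map is 1-Lipschitz and bounded by $J$. It is invariant under translations by $\ker P$.

Apply Lemma 2 to increasing finite sets whose union is dense in $Y$, each time using a pair $(D,K)$ with $s$ large enough. By Arzelà–Ascoli, a subsequence of the resulting maps converges to an $L$-Lipschitz map $g:\ell_1^N\to\ell_1^p$. It satisfies $\|g-\varphi\|_1\le161C$ on $Y$.

Now average $g(\,\cdot+z)$ over $z$ in balls of $\ker P$ whose radii tend to infinity. Both bounds are preserved. For fixed $y$, the function $z\mapsto g(y+z)$ is bounded on $\ker P$, since $\|g(z)\|_1\le161C$ there. A subsequential limit of the averages is therefore invariant under $\ker P$.

This limit has the form $\bar g\circ P$. The map $\bar g$ is $L$-Lipschitz on $W$ because $P$ maps ball onto ball. Smooth it as in Appendix B.2, and put $F=\bar g\circ\iota$. Then
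$$\|F(a)-\operatorname{clip}(a)\|_1\le162C\qquad(a\in\mathbb R^p). \tag{8}$$

Let $v_\xi$ be the columns of the derivative of $\bar g$ at a point. This derivative has norm at most $L$ from $\ell_\infty$ to $\ell_1$. Hence $\sum_\xi|\langle\zeta,v_\xi\rangle|\le L$ for every $\zeta\in\{\pm1\}^p$. Averaging over $\zeta$ and applying Khintchine's inequality gives $\sum_\xi\|v_\xi\|_2\le2L$. Consequently,
$$\operatorname{div}F=\sum_\xi\langle\xi,v_\xi\rangle\le2L\sqrt p.$$

Let $a$ have independent coordinates with density $e^{-|t|/b}/(2b)$. Integration by parts gives
$$\mathbb E\langle F(a),\operatorname{sign}a\rangle=b\,\mathbb E\operatorname{div}F(a)\le\frac{320CJ^2}{\sqrt p}.$$
On the other hand,
$$\mathbb E\langle\operatorname{clip}(a),\operatorname{sign}a\rangle=pb(1-e^{-1})=J(1-e^{-1}).$$
Since $\|\operatorname{sign}a\|_\infty\le1$, inequality (8) implies
$$J(1-e^{-1})\le162C+\frac{320CJ^2}{\sqrt p}=O(C).$$
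Thus $C\ge c\,p^{1/4}$, as required. ∎
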